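\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Memory--Acquisition Tradeoff on $\SO\times\R^3$ for Attitude and Gyro Bias Estimation with Intermittent Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much memory a recursive filter needs to estimate attitude and gyro bias when an accurate gyroscope is sampled quickly and accurate attitude measurements arrive intermittently.
Let $B\ge1$ be the attitude drift caused by the initial bias uncertainty between two measurements, and let the filter state have $m$ bits, with $m$ at least polylogarithmic.
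For a constant bias and the worst motion, the least expected number of failed attitude predictions among $n$ is shown to be of order $\min\{n,1+(B/m)^3\}$.
The lower bound applies to every filter, including finite-precision implementations of the matrix Fisher--Gaussian filter, and it is caused by the noncommutativity of rotations.
An estimator attaining it is constructed.
For a bias following a slow random walk of strength $\sigma_v$, an explicit motion exhibits a threshold at $m$ of order $(\sigma_v^2B)^{1/3}$.
Above it, the bias can be acquired after about $1+(B/m)^3$ measurements.
Below it, every filter fails with probability at least $0.9$ at each time in the horizon.
All orders hold up to factors polylogarithmic in the horizon, the sampling ratio and the measurement concentration.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} attitude filter learns the bias of a gyroscope through its correlation with the attitude.
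The correlation builds up while the gyro output is integrated, and it converts the next attitude measurement into a correction of the bias.
The multiplicative extended Kalman filter (MEKF) stores it in a $3\times3$ block of a covariance matrix~\cite{lefferts}, which is adequate when the errors are small.

For large errors, a line of work has sought probability densities that are defined globally and still have few parameters.
The matrix Fisher filter does so for the attitude alone~\cite{lee}.
Linear variables were attached by Markley~\cite{markley}, by Darling and DeMars~\cite{darling}, and by Wang and Lee~\cite{mfg}.
The matrix Fisher--Gaussian (MFG) distribution of~\cite{mfg} describes attitude and bias with 27 numbers, and it outperforms MEKF in simulations with large uncertainties.
More recently, a bias-free matrix Fisher filter was proved to be almost globally stable~\cite{fast}, and a conjugate family was introduced on the extended Euclidean groups~\cite{conj}.

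These filters project the propagated density back onto a family of fixed size.
It is natural to ask whether a well chosen family can stay close to the Bayes filter under large uncertainty, and if not, how its size must grow.
Nonexistence theorems for finite-dimensional filters, such as~\cite{hms}, concern exact computation and do not answer this.
The same question underlies gyro preintegration, where dependence on the bias is kept to first order~\cite{forster,delama}.
Memory lower bounds are known for several learning problems~\cite{shamir,raz,ssv,survey}, but we are not aware of one for approximate attitude estimation.

In this paper, we answer the question for the kinematics used in~\cite{mfg}, with isotropic noises and intermittent attitude measurements.
The unit of time is the interval between measurements, so the initial standard deviation $B\ge1$ of the bias is a drift angle per interval.
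A filter is any recursion with $m$ bits of state.
Assuming that the gyroscope is sampled fast compared with the bias, and omitting logarithmic factors, the results are as follows.
\begin{enumerate}
\item There is an explicit test motion for which the state of every $m$-bit filter is nearly independent of the bias, and of the next measurement, during the first $(B/m)^3$ intervals (Theorem~\ref{thm:lower}).
\item For accurate sensors, a constant bias and at least polylogarithmic memory, the minimax number of failed predictions in $n$ intervals is $\min\{n,1+(B/m)^3\}$ (Theorem~\ref{thm:minimax}). Thus about $B$ bits are necessary and sufficient to match the Bayes filter over a long horizon.
\item With such sensors and memory, the test motion, and a bias following a slow random walk of strength $\sigma_v$, the cubic acquisition time persists for $m^3\gg\sigma_v^2B$. For $m^3\ll\sigma_v^2B$, acquisition fails throughout the horizon (Theorem~\ref{thm:drift}).
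\end{enumerate}
So no family of fixed size, stored with finite precision, can carry the attitude--bias correlation globally.
The obstruction is neither wrapping nor sensor noise.
For three commuting angles, polylogarithmic memory suffices (Remark~\ref{rem:torus}).

The mechanism is coning.
A spinning body is tilted by the component of its vibration at the spin frequency.
An unknown bias makes that frequency unknown, so predicting the tilt for every candidate bias requires the vibration spectrum at about $B$ frequencies.
A filter can retain about $m$ of them.
After spins about three axes, only a fraction $(m/B)^3$ of the biases remain predictable.

Several ingredients are borrowed.
The Fourier description of the tilt is the small-tip-angle approximation of magnetic resonance~\cite{pauly}.
Conditioning on a sequence of memory states is standard, see for example~\cite{shamir}, and mixing in noncommutative groups was used for communication lower bounds by Gowers and Viola~\cite{gv}.
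Spectral gaps of the kind derived in Appendix~\ref{app:mix} appear in~\cite{dolgopyat,varju}.
The measurement update uses the halving algorithm~\cite{littlestone}.

Section~\ref{sec:model} formulates the problem.
Section~\ref{sec:lower} proves the lower bound, Section~\ref{sec:upper} constructs the matching estimators, and Section~\ref{sec:concl} concludes.

\section{Filters with Finite Memory}\label{sec:model}

\subsection{Notation and Known Facts}

The hat map is defined by $\hat\phi y=\phi\times y$.
The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$, and matrix products are ordered from left to right.
The distance $d(R,Q)$ is the rotation angle of $R^TQ$.
It is bi-invariant and at most $\frac\pi2\|R-Q\|$.
A ball of radius $\theta\le\pi$ has uniform (Haar) measure $(\theta-\sin\theta)/\pi$.

For $\phi,\eta\in\R^3$, the curve $Y(t)=e^{t(\hat\phi+\hat\eta)}e^{-t\hat\phi}$ satisfies $\dot Y=Y(e^{t\hat\phi}\eta)^\wedge$.
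Hence
\begin{equation}\label{eq:lip}
d(e^{\hat\phi+\hat\eta},e^{\hat\phi})\le|\eta|,
\end{equation}
and $\|Y(1)-I-(\Gamma_\phi\eta)^\wedge\|\le|\eta|^2/2$, where $\Gamma_\phi=\int_0^1e^{t\hat\phi}dt$.
Given sequences $\phi_j,\eta_j$, put $A_j=\prod_{i<j}e^{\hat\phi_i}$ and $X_j=(\prod_{i<j}e^{\hat\phi_i+\hat\eta_i})A_j^T$.
It follows that
\begin{equation}\label{eq:rec}
X_{j+1}=X_j(I+\hat\zeta_j+W_j),\qquad \zeta_j=A_j\Gamma_{\phi_j}\eta_j,
\end{equation}
with $|\zeta_j|\le|\eta_j|$ and $\|W_j\|\le|\eta_j|^2/2$.

Two published results will be used.
Let $\mathcal W$ denote the quadratic Wasserstein distance and $\gamma$ the standard Gaussian measure in any dimension.
Talagrand's inequality~\cite{talagrand} bounds $\mathcal W(\mu,\gamma)^2$ by twice the relative entropy of $\mu$ with respect to $\gamma$.
In particular,
\begin{equation}\label{eq:T2}
\mathcal W(\gamma(\cdot\,|S),\gamma)^2\le2\log(1/\gamma(S)).
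\end{equation}
The Solovay--Kitaev theorem~\cite[Sec.~3]{dn} gives absolute constants $\epsilon_0,C$ with the following property.
If a finite subset of $\SO$ is closed under inversion and $\epsilon_0$-dense, then products of at most $C\log^4(1/t)$ of its elements are $t$-dense, for $0<t\le1/4$.
It is proved for $\mathrm{SU}(2)$, and passes to $\SO$ by taking both lifts of each element.

\subsection{Kinematics and Measurements}

The gyroscope is sampled $q$ times per unit of time, and $h=1/q$.
Following~\cite{mfg}, the attitude $R_j$ and bias $x_j$ obey
\begin{align}
R_{j+1}&=R_j\exp\big((h(\Omega_j+x_j)+\sigma_u\sqrt h\,u_j)^\wedge\big),\\
x_{j+1}&=x_j+\sigma_v\sqrt h\,u'_j,
\end{align}
where $u_j,u'_j\sim\mathcal N(0,I)$, $x_0\sim\mathcal N(0,B^2I)$, and $R_0$ has any given law.
The sequence of gyro outputs $\Omega_j\in\R^3$ is called the \emph{motion}.
The attitude measurements are
\begin{equation}
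Z_k=R_{kq}E_k,\qquad k=0,\ldots,n,
\end{equation}
where $E_k$ is matrix Fisher with parameter $\kappa I$, $\kappa>0$.
The motion, $R_0$, $x_0$ and all noise variables are mutually independent.
With $\theta=d(Q,I)$, the density of $E_k$ is
\begin{equation}\label{eq:f}
f(Q)=f(I)e^{-2\kappa(1-\cos\theta)},\qquad f(I)\le C(1+\kappa)^{3/2},
\end{equation}
the bound being obtained by integrating over $\theta\le(1+\kappa)^{-1/2}$.

The $k$-th \emph{interval} consists of the steps $(k-1)q\le j<kq$.
Its noise-free rotation for a candidate bias $y$ is
\begin{equation}
\Phi_k(y)=\prod_{j=(k-1)q}^{kq-1}\exp\big(h(\Omega_j+y)^\wedge\big).
\end{equation}
By \eqref{eq:lip}, $d(\Phi_k(y),\Phi_k(y'))\le|y-y'|$.

\subsection{Filters and Assumptions}

Fix a tolerance $\varepsilon\in(0,1/2]$.

\begin{definition}
An \emph{$m$-bit filter} has a state $M_j\in\{0,1\}^m$, with $M_0$ fixed, and a random seed $s$ independent of the model.
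The state $M_{j+1}$ is an arbitrary measurable function of $(j,s,M_j,\Omega_j)$, and also of $Z_k$ when $j=kq$.
The estimates $\bar R_k$ and $\bar x_k$ are functions of $(k,s,M_{kq})$, so they are formed just before $Z_k$ is read.
The filter \emph{misses} at $k$ if $d(\bar R_k,R_{kq})>\varepsilon$.
\end{definition}

Computation within a step is unrestricted.
MEKF, the MFG filter, Gaussian sums and particle filters all fit this definition when their parameters are stored with finite precision.
Some limit on precision is needed, since one real number can encode all past data.

Throughout, $B\ge1$, $m,n\ge1$, $\sigma_u,\sigma_v\in[0,1]$, and
\begin{equation}
L=2+\log\big(nq(1+\kappa)\big).
\end{equation}
The letters $c,C$ denote positive constants depending at most on $\varepsilon$.
The exponent $C_*=C_*(\varepsilon)$ is chosen sufficiently large after all other constants.
We use two assumptions:
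\begin{gather}
q\ge L^{C_*}\sqrt{B^2+\sigma_v^2n},\tag{A1}\label{A1}\\
\kappa\ge L^{C_*},\qquad \sigma_u,\sigma_v\le L^{-C_*},\qquad m\ge L^{C_*}.\tag{A2}\label{A2}
\end{gather}
The first says that the bias produces a small angle in one gyro step.
The second says that the sensors are accurate and the memory is at least polylogarithmic.

\begin{lemma}\label{lem:noise}
With probability at least $1-e^{-2L}$, for all indices in the horizon,
\begin{gather}
|x_0|\le10B\sqrt L,\quad |x_j-x_i|\le10\sigma_v\sqrt{Lh|j-i|},\label{eq:path}\\
d(E_k,I)\le C\sqrt{L/\kappa},\label{eq:meas}\\
d\big(R_{(k-1)q}^TR_{kq},\Phi_k(x_{(k-1)q})\big)\le C(\sigma_u+\sigma_v)L.\label{eq:gyro}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:noise}.
\end{proof}

\section{Loss of the Attitude--Bias Correlation}\label{sec:lower}

This section defines the test motion and states the lower bound.
The proof follows after three lemmas.

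\subsection{Test Motion}

Let $\alpha>0$ be a sufficiently small absolute constant, and let $C_1$ be sufficiently large given $\alpha$.
Constants in $O(\cdot)$ terms involving $\alpha$ do not depend on $\alpha$.
Set
\begin{gather*}
J=\lceil C_1L^9\rceil,\qquad H=\lfloor q/(3J)\rfloor,\qquad\tau=Hh,\\
\omega=400\sqrt{L(B^2+\sigma_v^2n)}.
\end{gather*}
Under \eqref{A1} we have $h\omega\le1$ and $\frac1{6J}\le\tau\le\frac1{3J}$.
The choice of $C_1$ ensures
\begin{equation}\label{eq:small}
\sigma_u^2\tau\le\alpha^4,\qquad10\tau\sqrt L\le\alpha^{3/2}.
\end{equation}
Also, \eqref{eq:path} implies $|x_j|\le\omega/20$.

\begin{definition}
In the \emph{test motion}, each interval begins with $3J$ \emph{blocks} of $H$ steps, $J$ blocks for each axis $a=1,2,3$ in turn.
In a block of axis $a$,
\begin{equation}
\Omega_j=\omega e_a+\frac{\alpha}{h\sqrt H}\,g_j,
\end{equation}
where $e_a$ is a standard basis vector and the $g_j\sim\mathcal N(0,I)$ are independent.
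In the remaining steps, $\Omega_j=0$.
\end{definition}

The vibration $g_j$ is not sensor noise, since the filter reads it exactly.
The test motion depends neither on the filter nor on $m$.

\begin{theorem}\label{thm:lower}
Assume \eqref{A1} and use the test motion.
For every $m$-bit filter and $1\le k\le n$, the law of $\big(x_{kq},(s,M_{kq}),Z_k\big)$ is within total variation distance
\begin{equation}\label{eq:beta}
\beta_k=CL^{27}\sum_{i=0}^{k-1}\frac{m^3}{(B^2+\sigma_v^2i)^{3/2}}+\frac1{nq}
\end{equation}
of a law under which the three components are independent, $x_{kq}\sim\mathcal N(0,(B^2+\sigma_v^2k)I)$, and $Z_k$ is uniform on $\SO$.
\end{theorem}

\subsection{Response of One Block}

Consider a block of axis $a$, indexed by $0\le j<H$, and a constant bias $x$ with $|x|\le\omega/10$.
Write $g=(g_j)\in\R^{3H}$ and
\[
v=\omega e_a+x,\quad\lambda_a(x)=|v|,\quad\theta=h\lambda_a(x),\quad A=e^{h\hat v}.
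\]
Then $0<\theta\le1.1$.
Let $T(x)$ be the rotation over the block, including gyro noise, and define
\[
\xi=\frac1{\sqrt H}\sum_jA^j\Gamma_{hv}g_j,\qquad G(\theta)=\frac1{\sqrt H}\sum_je^{\ii j\theta}g_j\in\mathbb C^3.
\]
Choose a right-handed orthonormal frame $(b_1,b_2,v/|v|)$, and identify the plane normal to $v$ with $\mathbb C$.
On this plane $A$ acts as $e^{\ii\theta}$, so the transverse part of $\xi$ is
\begin{equation}\label{eq:perp}
\xi^\perp=\frac{e^{\ii\theta}-1}{\ii\theta}\,(b_1+\ii b_2)^TG(\theta).
\end{equation}
It is a circular Gaussian whose real coordinates have variance in $[0.8,1]$.
The axial part of $\xi$ is an independent standard Gaussian.

\begin{lemma}\label{lem:block}
Let $\mathcal E(x)$ be the event that
\[
|\xi|\le\alpha^{-1/4},\qquad\|T(x)A^{-H}-I-\alpha\hat\xi\|\le\alpha^{3/2}.
\]
Then $\Prob(\mathcal E(x)^c)=O(\sqrt\alpha)$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:rec} with $\phi_j=hv$ and $\eta_j=\alpha g_j/\sqrt H+\sigma_u\sqrt h\,u_j$, so that $X_H=T(x)A^{-H}$.
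By \eqref{eq:small}, $(\E|\eta_j|^4)^{1/2}=O(\alpha^2/H)$.
In
\[
X_j-I=\sum_{i<j}X_i\hat\zeta_i+\sum_{i<j}X_iW_i,
\]
the first sum is a martingale of root mean square $O(\alpha)$, and the second has root mean square $O(\alpha^2)$.
By orthogonality of martingale increments again,
\[
X_H-I-\sum_j\hat\zeta_j=\sum_j(X_j-I)\hat\zeta_j+\sum_jX_jW_j
\]
has root mean square $O(\alpha^2)$.
So does $\sum_j\zeta_j-\alpha\xi$, whose mean square is at most $3\sigma_u^2\tau$.
Since $\E|\xi|^2\le3$, Markov's inequality finishes the proof.
\end{proof}

Suppose that two rotations $T,T'$ have the forms $(I+\alpha\hat\xi+O(\alpha^{3/2}))A^H$ and $(I+\alpha\hat\xi'+O(\alpha^{3/2}))A^H$, with $|\xi|,|\xi'|\le\alpha^{-1/4}$.
Multiplying and taking the logarithm gives
\begin{equation}\label{eq:diff}
TT'^T=e^{\hat\phi},\qquad\phi=\alpha(\xi-\xi')+O(\alpha^{3/2}).
\end{equation}

\subsection{Forgotten Frequencies and Mixing}

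Fix an absolute $p>0$ such that $\xi^\perp$ always has probability at least $3p$ of lying in each disc of radius $1/40$ centered at $0$, $1$ and $\ii$.
This constant does not depend on $\alpha$.
Let
\[
\mathcal K=\{(e^{\hat\phi},e^{\hat\phi'}):|\phi|,|\phi'|\le1,\ |\phi\times\phi'|\ge\alpha^2/2\}.
\]

\begin{definition}
A random rotation is \emph{spread} if there are three events, each of probability at least $p$, such that any values $T_0,T_1,T_2$ taken on the respective events satisfy $(T_1T_0^T,T_2T_0^T)\in\mathcal K$.
\end{definition}

The next lemma shows that $m$ bits of information about the vibration leave the block rotation spread, except at a small set of spin frequencies.

\begin{lemma}\label{lem:freq}
For each $S\subset\R^{3H}$ with $\gamma(S)\ge2^{-m-7}$ there is a set $\Lambda(S)\subset\R$ of length at most $Cm/\tau$ with the following property.
Suppose that $|x|\le\omega/10$, $\lambda_a(x)\notin\Lambda(S)$ and $\Prob(\mathcal E(x)^c\,|\,g\in S)\le p$.
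Then, conditionally on $g\in S$, any random rotation within distance $\alpha^{3/2}$ of $T(x)$ is spread.
\end{lemma}
\begin{proof}
Let $\mathcal W_\theta$ be the Wasserstein distance between the laws of $G(\theta)$ under $\gamma(\cdot\,|S)$ and under $\gamma$.
Use one optimal coupling in \eqref{eq:T2} for all $\theta$.
Parseval's identity then gives
\[
\int_0^{2\pi/h}\mathcal W_{h\lambda}^2\,d\lambda\le\frac{2\pi}{hH}\cdot2(m+7)\log2.
\]
Hence $\Lambda(S)=\{\lambda\in[0,2\pi/h):\mathcal W_{h\lambda}^2>p/3200\}$ has length at most $Cm/\tau$.

The map from $G(\theta)$ to $\xi^\perp$ in \eqref{eq:perp} has norm at most $\sqrt2$.
For $\lambda_a(x)\notin\Lambda(S)$, the two laws of $\xi^\perp$ can thus be coupled to differ by more than $1/40$ with probability at most $p$.
It follows that each of the events
\[
\mathcal E(x)\cap\{|\xi^\perp-z|\le1/20\},\qquad z=0,1,\ii,
\]
has conditional probability at least $p$.

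Take values $T_0,T_1,T_2$ on these events.
By \eqref{eq:diff}, for small $\alpha$ the rotation vectors of $T_1T_0^T$ and $T_2T_0^T$ have length at most one, and their transverse parts lie within $\alpha/8$ of $\alpha$ and $\ii\alpha$.
The axial component of their cross product is at least $((7/8)^2-(1/8)^2)\alpha^2>\alpha^2/2$.
\end{proof}

\begin{lemma}\label{lem:mix}
Let $T_1,\ldots,T_N$ and $E$ be independent random rotations, where $E$ has density \eqref{eq:f} and at least $J/4$ of the $T_i$ are spread.
Then $T_1\cdots T_NE$ is within total variation distance $e^{-3L}$ of uniform.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:mix}.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Condition on the seed.
Let $\mathcal X$ be the whole bias path, and let $\Pi_k$ list the filter states at the ends of the $3J$ blocks of interval $k$.
Put
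\[
\mathcal H_k=(\mathcal X,Z_0,\Pi_1,Z_1,\ldots,\Pi_k,Z_k).
\]
Note that $\Pi_k$ determines $M_{kq}$.
Let $\Prob$ be the true law of this sequence.
Let $\Prob_0$ be its law when the filter is instead given independent uniform rotations $Z_1,Z_2,\ldots$
Under $\Prob_0$, the path $\mathcal X$ is independent of all other entries, and the three components in the theorem have the stated product law.
It suffices to compare $\Prob$ and $\Prob_0$ on $\mathcal H_k$.

First, fix an interval $k$ and a value of $\mathcal H_{k-1}$ whose bias path satisfies \eqref{eq:path}, and write $x=x_{(k-1)q}$.
The conditional law of $\Pi_k$ is the same under $\Prob$ and $\Prob_0$.
Given the earlier states, the state at the end of block $i$ partitions the possible vibrations $g^{(i)}$ of that block into at most $2^m$ sets.
Let $S_i$ be the set that occurs.
Specifying $\Pi_k$ amounts to specifying the product event $\bigcap_i\{g^{(i)}\in S_i\}$.
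Consequently, given $(\mathcal H_{k-1},\Pi_k,R_{(k-1)q})$, the vibrations are independent with laws $\gamma(\cdot\,|S_i)$.
The gyro noises and $E_k$ keep their original independent laws.
Under $\Prob$ we therefore have
\begin{equation}\label{eq:prod}
Z_k=R_{(k-1)q}T_1\cdots T_{3J+1}E_k
\end{equation}
with conditionally independent factors, where $T_{3J+1}$ covers the steps after the last block.
By \eqref{eq:lip}, \eqref{eq:path} and \eqref{eq:small}, each block rotation $T_i$ is within $\alpha^{3/2}$ of its value with the bias frozen at $x$.

Second, call block $i$ \emph{typical} if $\gamma(S_i)\ge2^{-m-7}$, and \emph{good} if in addition $\Prob(\mathcal E(x)^c\,|\,g\in S_i)\le p$.
Given the earlier states, Lemma~\ref{lem:block} and Markov's inequality show that a block fails to be good with probability at most $2^{-7}+O(\sqrt\alpha)/p\le1/64$.
Thus each axis has at least $3J/4$ good blocks, except with probability
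\begin{equation}\label{eq:fail}
3\cdot2^J64^{-J/4}=3\cdot2^{-J/2}.
\end{equation}

Third, let $\Lambda_a$ be the set of frequencies that belong to $\Lambda(S_i)$ for at least $J/2$ typical blocks of axis $a$.
Its length is at most $2Cm/\tau$.
Define the set of retained biases
\[
\mathcal C_k=\{y:|y|\le\omega/10,\ \lambda_a(y)\in\Lambda_a\text{ for }a=1,2,3\}.
\]
It is determined by the states and measurements, without reference to $\mathcal X$.
On the ball $|y|\le\omega/10$, the gradient of $\lambda_a$ is within $1/5$ of $e_a$.
The Jacobian of $\lambda=(\lambda_1,\lambda_2,\lambda_3)$ is therefore within $1/2$ of $I$, and
\begin{equation}\label{eq:tri}
|\lambda(y)-\lambda(y')|\ge|y-y'|/2
\end{equation}
on this ball.
Hence $\mathrm{vol}(\mathcal C_k)\le8\prod_a|\Lambda_a|\le C(mJ)^3$.
Under $\Prob_0$ the bias is Gaussian and independent of $\mathcal C_k$, so
\begin{equation}\label{eq:hit}
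\Prob_0(x_{(k-1)q}\in\mathcal C_k)\le\frac{C(mJ)^3}{(B^2+\sigma_v^2(k-1))^{3/2}}.
\end{equation}

Suppose now that $x\notin\mathcal C_k$ and that the exception \eqref{eq:fail} does not occur.
For some axis $a$, at least $J/4$ good blocks have $\lambda_a(x)\notin\Lambda(S_i)$.
Their rotations are spread by Lemma~\ref{lem:freq}.
By Lemma~\ref{lem:mix} and \eqref{eq:prod}, the conditional law of $Z_k$ is within $e^{-3L}$ of uniform.
This holds for every value of $R_{(k-1)q}$, and so it holds given $(\mathcal H_{k-1},\Pi_k)$ alone.

Finally, for each bias path satisfying \eqref{eq:path}, replace the true conditional laws of $Z_1,\ldots,Z_k$ by uniform laws, one at a time and in this order.
The $i$-th replacement changes the law of $\mathcal H_k$ by at most the $\Prob_0$-expectation of the distance between the two conditional laws of $Z_i$.
Averaging over bias paths, the total distance is at most
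\[
e^{-2L}+\sum_{i=1}^k\Big(\Prob_0(x_{(i-1)q}\in\mathcal C_i)+3\cdot2^{-J/2}+e^{-3L}\Big).
\]
Together with \eqref{eq:hit}, this gives \eqref{eq:beta}.
\end{proof}

\begin{remark}
The proof is unchanged if the filter may consult all past attitude measurements for free.
The information is lost during propagation, so an exact or conjugate measurement update cannot restore it.
\end{remark}

\section{Estimators Attaining the Bound}\label{sec:upper}

A bank of $m$ conventional filters tests about $m$ biases at a time.
To match Theorem~\ref{thm:lower}, we must test about $m^3$.
This is achieved by propagating the function $\Phi_k$ on a whole cube of biases.
Assume \eqref{A1} and \eqref{A2}, and set
\begin{gather*}
\delta=\min\{\varepsilon/20,\alpha/40\},\qquad r=20B\sqrt L,\\
\rho=\min\{q,\ m/(C_2L^5)\},
\end{gather*}
where $C_2$ is a sufficiently large constant.
Since $r\le q$,
\begin{equation}\label{eq:cubes}
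(1+r/\rho)^3\le CL^{17}\big(1+(B/m)^3\big).
\end{equation}
Below, a \emph{cube} is a translate of $[-\rho,\rho]^3$, and a \emph{candidate} is a point of $\delta\mathbb Z^3$.

\subsection{Uncertainty Propagation}

\begin{lemma}\label{lem:record}
For any given cube, there is a recursion with $O(\rho L^4)$ bits that reads the gyro outputs of interval $k$ and ends with a \emph{record} determining a map $\tilde\Phi_k$ such that $d(\tilde\Phi_k(y),\Phi_k(y))\le\delta$ throughout the cube.
This holds for every motion.
\end{lemma}
\begin{proof}
Write $y=y_0+\rho z$ with $z\in[-1,1]^3$.
Divide the interval into at most $3\rho$ pieces of at most $q/\rho$ steps.
Give a matrix power series in $z$ the sum of the norms of its coefficients as its norm.
This norm is submultiplicative and dominates the supremum over the cube.

Expand $F_j(z)=\exp(h(\Omega_j+y_0)^\wedge+h\rho\hat z)$ by iterating the variation of constants formula.
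The unperturbed exponentials are orthogonal, so the part of degree $\ell$ has norm at most $(3h\rho)^\ell/\ell!$, whatever $\Omega_j$ is.
For a product of consecutive factors within one piece, the bound is $3^\ell/\ell!$.
Such a product has norm at most $e^3$, and its terms of degree above $D$ have norm at most $e^62^{-D}$.

Store one matrix polynomial per piece, initially $I$.
At each step, multiply the current polynomial by $F_j$, delete the terms of degree above $D$, and round the entries of its coefficients to multiples of $2^{-D}$.
Without rounding, this gives the Taylor polynomial of the product exactly.
Each rounding error has norm $O(D^32^{-D})$ and is subsequently amplified by at most $e^3$.
For $D=\lceil CL\rceil$, the product of the stored polynomials is therefore within $O(q^2D^32^{-D})\le\delta/4$ of $\Phi_k(y)$.
Let $\tilde\Phi_k(y)$ be a nearest rotation to this product.
There are $O(\rho D^3)$ coefficients of $O(D)$ bits each.
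\end{proof}

The filter stores the last measurement rounded to accuracy $\delta/8$, denoted $\tilde Z_k$, and forms $Y_k=\tilde Z_{k-1}^T\tilde Z_k$.
On the event of Lemma~\ref{lem:noise}, \eqref{A2} gives
\begin{equation}\label{eq:acc}
d(\tilde Z_k,R_{kq})\le\delta,\qquad d\big(Y_k,\Phi_k(x_{(k-1)q})\big)\le\delta.
\end{equation}
A candidate $y$ in the cube is \emph{consistent} with interval $k$ if $d(\tilde\Phi_k(y),Y_k)\le4\delta$.
On this event, every candidate in the cube within $2\delta$ of $x_{(k-1)q}$ is consistent.

\subsection{Constant Bias and Arbitrary Motion}

Let $\mathcal L(m)$ be the infimum over $m$-bit filters of the supremum over motions of the expected number of misses at $k=1,\ldots,n$.

\begin{theorem}\label{thm:minimax}
Assume \eqref{A1}, \eqref{A2} and $\sigma_v=0$. Then
\begin{equation}
L^{-C_*}\le\frac{1+\mathcal L(m)}{\min\{n,\,1+(B/m)^3\}}\le L^{C_*}.
\end{equation}
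\end{theorem}
\begin{proof}
For the lower bound, use the test motion.
If the filter does not miss at $k$ and $d(E_k,I)\le1/2$, then $d(\bar R_k,Z_k)\le1$.
By Theorem~\ref{thm:lower} and Lemma~\ref{lem:noise},
\begin{equation}\label{eq:miss}
\Prob(\text{no miss at }k)\le\frac{1-\sin1}{\pi}+\beta_k+e^{-2L}.
\end{equation}
The first term is less than $0.051$.
The sum is thus below $0.1$ for $k\le cL^{-27}(B/m)^3$.
Summing over these $k\le n$ bounds the expected number of misses under the random test motion, and hence under some realization of it.

For the upper bound, cover $[-r,r]^3$ by at most $(1+r/\rho)^3$ cubes and visit them cyclically.
The filter keeps a list of records for the current cube, together with the corresponding $Y_k$.
Let $V$ be the set of candidates in the cube that are consistent with every listed interval.
This set is determined by the list and need not be stored.
In interval $k$, the filter proceeds as follows.
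\begin{enumerate}
\item Build the record of Lemma~\ref{lem:record}.
\item Choose $Q\in\SO$ maximizing the number of $y\in V$ with $d(\tilde\Phi_k(y),Q)\le4\delta$. Output $\bar R_k=\tilde Z_{k-1}Q$.
\item Read $Z_k$. If at most half of $V$ is consistent with interval $k$, add the record and $Y_k$ to the list.
\item If $V$ is now empty, clear the list and take the next cube.
\end{enumerate}
A cube contains $O(q^3)$ candidates, and each addition at least halves $V$.
The list therefore has $O(L)$ entries.
The total memory is $O(\rho L^5)$, which is at most $m$ by the choice of $C_2$.

Work on the event of Lemma~\ref{lem:noise}.
If the record is not added, then more than half of $V$ predicts within $4\delta$ of $Y_k$, and more than half predicts within $4\delta$ of $Q$.
These two sets intersect, so $d(Q,Y_k)\le8\delta$ and $d(\bar R_k,R_{kq})\le9\delta<\varepsilon$.
Every miss thus adds a record, and there are $O(L)$ misses per visited cube.
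A candidate nearest to $x_0$ is always consistent, so a cube containing it is never left.
The expected number of misses is at most $CL(1+r/\rho)^3+ne^{-2L}$.
It is also at most $n$, and \eqref{eq:cubes} completes the proof.
\end{proof}

The Bayes filter that maximizes the posterior probability of an $\varepsilon$-ball does at least as well as any finite-memory filter.
Under the hypotheses of Theorem~\ref{thm:minimax}, it therefore misses at most $L^{C_*}$ times on average, for every motion.
A filter with polylogarithmic memory misses about $\min\{n,B^3\}$ times on the test motion.

\begin{remark}\label{rem:torus}
Replace $\SO$ by three commuting angles, with sensors accurate enough for \eqref{eq:acc}.
Then $\Phi_k(y)=y+h\sum_j\Omega_j$ modulo $2\pi$, and an $O(L)$-bit record serves all biases.
Steps 1--4 with the single region $[-r,r]^3$ make $O(L)$ misses with $O(L^2)$ bits.
The polynomial cost in Theorem~\ref{thm:minimax} is therefore due to noncommutativity.
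\end{remark}

\subsection{Time-Varying Bias}

When $\sigma_v>0$, the series in \eqref{eq:beta} converges.
The region of plausible biases grows in volume like $k^{3/2}$, whereas the volume examined by the filter grows like $k$.
A filter that is too small thus gains little by waiting.

\begin{theorem}\label{thm:drift}
Assume \eqref{A1} and \eqref{A2}, use the test motion, and let $1\le k\le n$.
\begin{enumerate}
\item[(i)] Suppose that $k\le L^{-C_*}(B/m)^3$, or that $m^3\le L^{-C_*}\sigma_v^2B$.
Then every $m$-bit filter misses at $k$ with probability at least $0.9$, and has $|\bar x_k-x_{kq}|\ge B/2$ with probability at least $0.9$.
\item[(ii)] Suppose that $m^3\ge L^{C_*}\sigma_v^2B$.
Then there is an $m$-bit filter such that, for each $k\ge L^{C_*}(1+(B/m)^3)$, with probability at least $0.9$ it does not miss at $k$ and $|\bar x_k-x_{kq}|\le L^{C_*}$.
\end{enumerate}
\end{theorem}

For the second part, we need to know that the test motion distinguishes different biases.

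\begin{lemma}\label{lem:sep}
There are absolute constants $C_3$ and $p_1\in(0,1/20]$ such that, under the test motion,
\[
\Prob\big(d(\Phi_k(x),\Phi_k(y))>\alpha/4\big)\ge p_1
\]
whenever $|x|,|y|\le\omega/10$ and $|x-y|\ge C_3J$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sep}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
The sum $\sum_{i<k}(B^2+\sigma_v^2i)^{-3/2}$ is at most $k/B^3$.
For $\sigma_v>0$, it is also at most $B^{-3}+2/(\sigma_v^2B)\le3/(\sigma_v^2B)$.
Either hypothesis of (i) therefore gives $\beta_k\le0.02$.
The attitude claim follows from \eqref{eq:miss}, whose derivation did not use $\sigma_v=0$.
The bias claim follows from Theorem~\ref{thm:lower}, since a ball of radius $B/2$ has prior probability below $0.04$.

For (ii), group the intervals into \emph{windows} of $w=\lceil C_4L\rceil$ intervals, with $C_4$ large and chosen before $C_2$.
Let the seed supply independent points $c_1,c_2,\ldots$, uniform on $[-r,r]^3$.
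In each window the filter uses one cube, whose center $y_0$ is $c_1$ in the first window.
It outputs $\bar x_k=y_0$ and $\bar R_k=\tilde Z_{k-1}\tilde\Phi_k(y_0)$, and keeps all records and $Y_k$ of the window.
Window $t$ \emph{succeeds} if the cube contains a candidate $y$ with $|y|\le\omega/10$ that is consistent with all $w$ intervals.
The next center is then such a $y$, and otherwise it is $c_{t+1}$.
The memory is again $O(\rho L^5)\le m$.

Let $x$ be the bias at the start of a window.
On the event of Lemma~\ref{lem:noise}, the bias stays within $\delta$ of $x$ during this window and the next.
By \eqref{eq:acc}, in both windows and throughout the cube in use,
\begin{equation}\label{eq:cmp}
\big|d(\tilde\Phi_k(y),Y_k)-d(\Phi_k(y),\Phi_k(x))\big|\le3\delta.
\end{equation}
In particular, the window succeeds if $\|y_0-x\|_\infty\le\rho/2$, because a candidate nearest to $x$ qualifies.

Call $y$ \emph{poor} for $x$ if $\Prob(d(\Phi_k(y),\Phi_k(x))>7\delta)\ge p_1$, the probability being over the vibration.
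Given the bias path, the vibrations in different intervals are independent and identically distributed.
A fixed poor candidate satisfies $d(\Phi_k(y),\Phi_k(x))\le7\delta$ in all intervals of a window with probability at most $(1-p_1)^w$.
There are $O(q^3)$ admissible candidates and at most $n$ windows.
So, outside an event of probability $e^{-2L}$, this happens for no poor candidate.
By \eqref{eq:cmp}, every successful window then returns a $y$ that is not poor.
Since $7\delta<\alpha/4$, Lemma~\ref{lem:sep} gives $|y-x|<C_3J$.
As $C_3J+\delta\le\rho/2$, the next window succeeds too, and so do all later ones.

It remains to obtain a first success.
Let $t_*=\lceil128L(1+r/\rho)^3\rceil$ and $k_*=wt_*$.
By \eqref{eq:cubes}, $k_*\le CL^{19}(1+(B/m)^3)$, so $k>k_*$ for every $k$ covered by (ii).
The hypothesis of (ii) and \eqref{A2} give $\sigma_v^2k_*\le B^2$.
Thus \eqref{eq:path} keeps the bias in $[-r,r]^3$ during the first $t_*$ windows.
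Given such a path, each $c_t$ independently lies within $\rho/2$, in the maximum norm, of the bias at the start of window $t$ with probability at least $(4(1+r/\rho))^{-3}$.
This occurs for some $t\le t_*$, except with probability $e^{-2L}$.
Either that $c_t$ is used and window $t$ succeeds, or window $t-1$ has already succeeded.

For $k>k_*$, outside the three exceptional events above, the center $y_0$ is not poor for the bias $x$ at the start of the preceding window.
Its bias error is at most $C_3J+\delta$.
The vibration of interval $k$ is independent of $(y_0,x)$.
Hence the probability that $y_0$ is not poor and yet $d(\Phi_k(y_0),\Phi_k(x))>7\delta$ is at most $p_1$.
Otherwise, \eqref{eq:acc} and \eqref{eq:cmp} give $d(\bar R_k,R_{kq})\le11\delta<\varepsilon$.
The total failure probability is at most $p_1+3e^{-2L}\le0.1$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For accurate sensors, fast gyro sampling and intermittent attitude measurements, the memory needed to carry the attitude--bias correlation has been determined up to logarithmic factors.
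With a constant bias and the worst motion, about $B$ bits reproduce the acquisition performance of the Bayes filter, and a smaller memory costs about $(B/m)^3$ failed predictions, up to the horizon.
With a slow random walk bias and the test motion, acquisition fails over the whole horizon below about $(\sigma_v^2B)^{1/3}$ bits.

These results are asymptotic, and the logarithmic exponents have not been optimized.
The lower bound requires a large drift between measurements and a fast test motion.
It does not conflict with the favorable simulations of~\cite{mfg}, where $B$ is far below one.
Nor does it apply to recursions with exact real states and no restriction on precision.
The sharp tradeoff for very noisy or single-direction measurements is not addressed here.

\appendices

\section{Noise Bounds}\label{app:noise}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
A standard Gaussian in $\R^3$ exceeds $10\sqrt L$ in norm with probability at most $3e^{-25L}$.
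There are at most $e^{2L}$ pairs of steps.
A union bound gives \eqref{eq:path}, and also $\max_j|u_j|\le10\sqrt L$.

By \eqref{eq:f}, $\Prob(d(E_k,I)>\theta)\le Ce^{3L/2}e^{-4\kappa\theta^2/\pi^2}$.
This gives \eqref{eq:meas} with a sufficiently large constant.

For \eqref{eq:gyro}, condition on the motion and the bias path.
Apply \eqref{eq:rec} over one interval, with $\phi_j=h(\Omega_j+x_j)$ and $\eta_j=\sigma_u\sqrt h\,u_j$.
Each entry of $\sum_jX_j\hat\zeta_j$ is a martingale with conditionally Gaussian increments of variance at most $\sigma_u^2h$.
It exceeds $10\sigma_u\sqrt L$ in modulus with probability at most $2e^{-50L}$.
Also $\sum_j\|W_j\|\le50\sigma_u^2L$.
Removing the gyro noise thus changes the rotation by at most $C\sigma_uL$.
Freezing the bias changes it by at most $10\sigma_v\sqrt L$, by \eqref{eq:lip}.
The exceptional probabilities sum to less than $e^{-2L}$.
\end{proof}

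\section{Mixing of Spread Rotations}\label{app:mix}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
A proper closed subgroup of $\SO$ either preserves a line, or is a tetrahedral, octahedral or icosahedral group.
In the first case, its nontrivial rotations of angle less than $\pi$ share an axis.
In the second, its nontrivial rotations have angle at least $2\pi/5>1$.
Every pair in $\mathcal K$ therefore generates a dense subgroup.

For each pair, the words up to some length in the pair and its inverses are $\epsilon_0/2$-dense.
They remain $\epsilon_0$-dense for nearby pairs.
By compactness, one length works on all of $\mathcal K$.
By the Solovay--Kitaev theorem, words of length at most $C\log^4(1/t)$ are $t$-dense, uniformly on $\mathcal K$.

Let $\pi_\ell$ be the irreducible unitary representation of dimension $2\ell+1$, with $\ell\ge1$, and let $\psi$ be a unit vector.
We have $\|\pi_\ell(Q)-\pi_\ell(Q')\|\le\ell\,d(Q,Q')$.
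The Haar average of $|\pi_\ell(Q)\psi-\psi|^2$ is $2$, so some rotation moves $\psi$ by at least $\sqrt2$.
A word within $1/(4\ell)$ of this rotation moves $\psi$ by at least one.
By the triangle inequality, one member of each pair in $\mathcal K$ moves $\psi$ by at least $\chi_\ell=c/\log^4(4\ell)$.

Let $T,T',T''$ be independent copies of a spread rotation.
With probability at least $p^3$, $(T'T^T,T''T^T)\in\mathcal K$.
Hence $2\E|\pi_\ell(T'T^T)\psi-\psi|^2\ge p^3\chi_\ell^2$, and
\begin{align*}
|\E\,\pi_\ell(T)^*\psi|^2&=1-\tfrac12\E|\pi_\ell(T)^*\psi-\pi_\ell(T')^*\psi|^2\\
&\le1-p^3\chi_\ell^2/4.
\end{align*}
Thus $\|\E\,\pi_\ell(T)\|\le1-c/\log^8(4\ell)$.
The other factors have expectations of norm at most one.
By independence,
\[
\|\E\,\pi_\ell(T_1\cdots T_N)\|\le\exp\big(-cJ/\log^8(4\ell)\big).
\]

By \eqref{eq:f}, $\|f\|_2\le Ce^{3L/2}$ and $\|\nabla f\|_2\le Ce^{5L/2}$.
The Laplacian has eigenvalue $-\ell(\ell+1)$ in degree $\ell$.
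So the part of $f$ of degree above $D$ has norm at most $\|\nabla f\|_2/D$.
By the Peter--Weyl theorem, the density $\tilde f$ of $T_1\cdots T_NE$ satisfies
\[
\|\tilde f-1\|_2\le Ce^{3L/2}e^{-cJ/\log^8(4D)}+Ce^{5L/2}/D.
\]
Take $D=\lceil Ce^{6L}\rceil$.
For $C_1$ large, each term is at most $e^{-3L}$.
The total variation distance is at most half their sum.
\end{proof}

\section{Separation of Biases}\label{app:sep}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
By \eqref{eq:tri}, some axis has $|\lambda_a(x)-\lambda_a(y)|\ge C_3J/(2\sqrt3)$.
Select one block of this axis, omit the gyro noise, and fix the vibrations of all other blocks.
Let $\xi_x,\xi_y$ be the vectors $\xi$ for the two biases, and let $\theta_x,\theta_y$ be the corresponding step angles.

Each covariance between a coordinate of $\xi_x$ and a coordinate of $\xi_y^\perp$ is a bounded linear combination of the sums $H^{-1}\sum_{j<H}e^{\pm\ii j\varphi}$, with $\varphi\in\{\theta_y,\theta_y-\theta_x,\theta_y+\theta_x\}$.
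For these angles, $C_3/(21H)\le|\varphi|\le2.2$.
Each sum therefore has modulus at most $\pi/(H|\varphi|)\le21\pi/C_3$.
For large $C_3$, the five-dimensional Gaussian $(\xi_x,\xi_y^\perp)$ has covariance between $I/2$ and $2I$.
Hence the two events
\[
\{|\xi_x|\le1/20,\ |\xi_y^\perp-z|\le1/20\},\qquad z=0,1,
\]
have probability at least $2p_1$, for an absolute $p_1\le1/20$ that does not depend on $\alpha$.
Let $\mathcal G_0,\mathcal G_1$ be their intersections with $\mathcal E(x)\cap\mathcal E(y)$.
By Lemma~\ref{lem:block}, each has probability at least $p_1$ when $\alpha$ is small.

Pass from any outcome in $\mathcal G_0$ to any outcome in $\mathcal G_1$.
By \eqref{eq:diff} and bi-invariance, $\Phi_k(x)$ moves by at most $\alpha/5$, while $\Phi_k(y)$ moves by at least $4\alpha/5$.
Since $\alpha/4+\alpha/5+\alpha/4<4\alpha/5$, the inequality $d(\Phi_k(x),\Phi_k(y))\le\alpha/4$ cannot hold for both outcomes.
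It therefore fails on all of $\mathcal G_0$ or on all of $\mathcal G_1$.
Averaging over the other blocks proves the lemma.
\end{proof}

\end{document}
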